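# Small Costs and the Cube-Root Exponent of $k$-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $D$, one can decide in polynomial time whether $n$ integer vectors have a $k$-means clustering of cost at most $D$, with $k$ and the dimension unrestricted. Exhaustive search gives a polynomial of degree $O(D)$. Fomin, Golovach and Simonov left open the complexity of $k$-means in terms of this parameter. We show that the right degree is the cube root of $D$. We give a deterministic exact algorithm with running time $2^{\mathrm{poly}(D)}n^{O(D^{1/3}\log D)}$, up to a factor polynomial in the input length. We also prove that an exponent $O(D^{1/3-\varepsilon})$ in this bound would allow 3-SAT with $M$ clauses to be solved in time $2^{O(M^{1-\delta})}$ for some $\delta>0$. The algorithm exploits the gaps between the points that an optimal clustering leaves unmerged. The lower bound uses list-recoverable codes to force a dense selection of points to represent every constraint of a formula.

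## 1 Introduction

Minimizing the $k$-means cost is NP-hard for two clusters [1] and in the plane [17]. So neither the number of clusters nor the dimension explains, by itself, when the optimum can be found. For data recorded at a finite resolution, that is, for integer vectors, the cost is a third natural parameter. It is small when the data consist of arbitrarily many prototypes and a small total amount of noise.

Fomin, Golovach and Simonov [10] studied clustering with a cost bound $D$. They solved $k$-median in the $\ell_1$ norm in time $2^{O(D\log D)}$ times a fixed polynomial. They asked what happens for $\ell_p$ costs with $1<p<\infty$, and especially for $k$-means, when $D$ is the only parameter. A clustering of cost at most $D$ merges only $O(D)$ distinct points, so $k$-means can be solved in time $n^{O(D)}$. We know of no better published exponent.

A verdict on fixed-parameter tractability would only tell us whether this exponent can be kept bounded. In this paper we determine how fast it grows.

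Section 2 fixes notation and reviews earlier work. Section 3 shows that the unmerged points impose a nearly orthogonal geometry on every optimal cluster. Section 4 adds an exchange argument and derives the algorithm. Section 5 encodes satisfiability as a problem of selecting a dense part of a hypergraph, and Section 6 carries that problem to Euclidean space. Section 7 lists what remains open.

The contribution is the following pair of matching bounds, where $|I|$ is the input length.

* **Upper bound (Theorem 8).** $k$-means with cost bound $D$ can be solved exactly in time $2^{\mathrm{poly}(D)}\,n^{O(D^{1/3}\log D)}\,|I|^{O(1)}$.
* **Lower bound (Theorem 14).** If it can be solved in time $2^{\mathrm{poly}(D)}\,|I|^{O(D^{1/3-\varepsilon})}$ for some $\varepsilon>0$, then 3-SAT with $M$ clauses can be solved in time $2^{O(M^{1-\delta})}$ for some $\delta>0$.

The last conclusion is much stronger than a failure of the Exponential Time Hypothesis [12], so the lower bound does not rest on that hypothesis.

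## 2 Previous Work

We use the problem as defined in [10]. The input is a multiset of vectors in $\mathbb Z^d$, an integer $k$ and a rational number $D$. Centers are arbitrary real vectors. We write $X$ for the set of the $n$ distinct vectors, $w_x$ for the multiplicity (weight) of $x$, and $w(S)$ for the total weight of $S$. A cluster $S$ with weighted mean $\mu_S$ has cost

$$
Q(S)=\sum_{x\in S}w_x\|x-\mu_S\|^2
=\frac1{w(S)}\sum_{\{x,y\}\subseteq S}w_xw_y\|x-y\|^2
=\sum_{x\in S}w_x\|x\|^2-\frac{\big\|\sum_{x\in S}w_xx\big\|^2}{w(S)}. \tag{1}
$$

The question is whether some clustering into $k$ clusters has total cost at most $D$.

Copies of a vector can be assigned to the same nearest center, and splitting a cluster never increases the cost. So we may assume $k<n$ and consider partitions $\Gamma$ of $X$ into exactly $k$ nonempty sets. Each such partition makes

$$t=n-k=\sum_{C\in\Gamma}(|C|-1)$$

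*merges*. Here $|C|$ counts distinct vectors. Note also that $Q$ is monotone under inclusion.

Inaba et al. [13] solve $k$-means in time $n^{O(kd)}$. Cohen-Addad et al. [6] study the time needed for approximation in terms of $k$ and the accuracy. The cost was used as a parameter by Fomin, Golovach and Panolan [9] for binary vectors under the Hamming distance. Besides the result quoted above, [10] proves that $k$-means is fixed-parameter tractable in $d+D$, and that clustering in $\ell_0$ and $\ell_\infty$ is W[1]-hard in $D$.

The same paper proves W[1]-hardness of *Cluster Selection*, in which one cheap cluster has to be formed by taking exactly one point from each of several given groups. The $k$-means problem has no such restriction, and this difference matters for both of our results. It permits the exchange in Section 4, and it is the main obstacle in Section 5.

Adding a constant to all squared distances is a classical way of making dissimilarities Euclidean (Lingoes [16]), and it preserves $k$-means optima (Roth et al. [20]). Kłopotek [15] bounds the cost from below by $(n-k)\sigma^2/2$, where $\sigma$ is the least distance, and compares gaps with the residual cost above this baseline. Theorem 1 below is the weighted form of that bound. We use it, and the split of the cost into a baseline and a residual, in both the algorithm and the reduction.

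The routing step in Section 5 follows the lower bounds of Marx [18] and Karthik et al. [14] for sparse constraint systems, with the two-leg routes of Valiant and Brebner [21]. The Wronskian argument in Theorem 11 is due to Guruswami and Kopparty [11]. Theorem 10 is a discrete Brascamp–Lieb inequality [3, 5]. Brakensiek et al. [4] combined these two tools to obtain list-recovery bounds. We include proofs of the forms that we need.

We use three standard facts without proof.

* **Sunflower lemma [8].** Among more than $b!\,h^b$ distinct sets of size at most $b$, there are $h$ sets whose pairwise intersections are all equal.
* **Perfect hashing [2, 19].** In time $2^{O(h)}n^{O(1)}$ one can list maps $[n]\to[h]$ such that every set of at most $h$ elements is mapped injectively by one of them.
* **Efron–Stein inequality [7].** The variance of a function of $r$ independent variables is at most the sum, over the variables, of its expected variance in that variable with the others fixed.

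## 3 Singleton Separation

**Theorem 1.** *If $Q(\{x,y\})\ge\lambda$ for all distinct $x,y\in S$, then $Q(S)\ge\lambda(|S|-1)$.*

*Proof.* The assumption says that $w_xw_y\|x-y\|^2\ge\lambda(w_x+w_y)$. Sum this over all pairs and use (1). ∎

In Sections 3 and 4 we look for an optimal clustering, provided that its cost is at most $D$. We may therefore round $D$ up to an integer with $D\ge2$. Put $b=2D$. Two distinct integer vectors have $Q(\{x,y\})\ge1/2$, so Theorem 1 lets us assume $t\le b$.

Fix an optimal clustering $\Gamma$ of cost at most $D$. A point is a *singleton* if it forms a cluster of $\Gamma$ by itself. At most $2t$ points are not singletons.

**Definition 1.** The *separation level* $\lambda$ is the minimum of $D$ and of all values $Q(\{x,y\})$ for distinct singletons $x,y$. The *exceptional set* $Z$ consists of the endpoints of a maximal matching, chosen by a fixed rule, in the graph on $X$ whose edges are the pairs with $Q(\{x,y\})<\lambda$.

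Clearly $1/2\le\lambda\le D$. Fix a cluster $C\in\Gamma$ with $|C|\ge2$, and write $\mu=\mu_C$ and $W=w(C)$.

**Theorem 2.**

(a) *Every nonempty $S\subseteq C$ satisfies $w(S)\|\mu_S-\mu\|^2\le\lambda$.*

(b) *We have $|Z|\le4t$, and $\|x-y\|^2\ge\lambda/w_x+\lambda/w_y$ for distinct $x,y\notin Z$.*

(c) *We have $|C\setminus Z|\le D/\lambda+1$.*

*Proof.* Part (a) is trivial for $S=C$. Otherwise, splitting $C$ into $S$ and $C\setminus S$ saves at least $w(S)\|\mu_S-\mu\|^2$. The saving is at most $D$. It is also at most the cost of merging any two singletons, since doing both keeps the number of clusters and $\Gamma$ is optimal.

For (b), every edge of the matching contains a point that is not a singleton. By maximality, distinct $x,y\notin Z$ have $Q(\{x,y\})\ge\lambda$. Part (c) now follows from Theorem 1. ∎

By (c), when $\lambda$ is large we can afford to guess all of $C\setminus Z$. We will show that about $\sqrt\lambda$ guesses also suffice. The two bounds meet at $\lambda=D^{2/3}$.

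Translate the data so that a heaviest point of $C$ is the origin. Every other $x\in C$ has $w_x\|x\|^2/2\le Q(\{0,x\})\le D$. Hence $C\setminus\{0\}$ is contained in

$$Y=\{x\in X\setminus\{0\}:\ w_x\|x\|^2\le b\}.$$

A point of $Y$ has at most $b$ nonzero coordinates. So the union $\operatorname{supp}C$ of the supports of the points of $C$ has at most $b^2$ elements.

The algorithm maintains a set $F$ of at most $b^2$ coordinates. For a vector $x$, let $\bar x$ be $x$ with the coordinates in $F$ set to zero.

**Definition 2.** Two points of $Y$ are in the same *class* if they have the same weight, the same norm and the same restriction to $F$. A *sunflower* is a set of $h=b^2+3b$ distinct points $c+p_1,\dots,c+p_h$ of $Y$, where the *core* $c$ and the *petals* $p_1,\dots,p_h$ have pairwise disjoint supports.

There are $2^{\mathrm{poly}(D)}$ classes. If a sunflower lies in one class, its petals vanish on $F$ and have the same nonzero norm.

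**Theorem 3.** *There is $\Delta=2^{\mathrm{poly}(D)}$ such that every set of more than $\Delta$ points of $Y$ contains a sunflower. In time $2^{\mathrm{poly}(D)}|I|^{O(1)}$ one can find, in a given class, a sunflower of least petal norm, or report that there is none.*

*Proof.* At most $J=(2b)^b$ points of $Y$ have a given support. Put $\Delta=J\,b!\,(Jh)^b$. The sunflower lemma gives $Jh$ points whose supports all have the same pairwise intersection. Some $h$ of these points agree on that intersection, and they form a sunflower.

A core is the restriction of a member to a subset of its support, so there are at most $n2^b$ candidates. For each candidate $c$, take the members that agree with $c$ on its support, and look for $h$ of them with disjoint petals. To do this, color the coordinates by a perfect hash family with $hb$ colors, keep one petal for each set of colors, and try all $h$-tuples of kept petals. ∎

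For every class that contains a sunflower, call the one found by this procedure its *chosen* sunflower.

**Definition 3.** A coordinate is *listed* for $F$ if it lies in the support of one of the following:

* a point of $Z\cap Y$;
* a point whose class contains no sunflower;
* the core of a chosen sunflower.

A *cheap move* adds to $F$ one listed coordinate outside $F$. An *expensive move* adds to $F$ the support of one point of $Y$, and is said to *reveal* that point. A set $F\subseteq\operatorname{supp}C$ is *closed* if no coordinate of $\operatorname{supp}C\setminus F$ is listed for $F$.

There are $2^{\mathrm{poly}(D)}$ options for a cheap move and at most $n$ for an expensive one. Every subset of $\operatorname{supp}C$ can be extended to a closed set by cheap moves.

Let $F$ be closed. Call $x\in C$ *active* if $\bar x\ne0$. By closedness, an active point $x$ lies outside $Z$, its class has a chosen sunflower, and the core $c_x$ of that sunflower satisfies

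$$\operatorname{supp}\bar c_x\cap\operatorname{supp}C=\emptyset. \tag{2}$$

Let $\pi_x$ be the squared norm of its petals, and define

$$\kappa_x=\|\bar c_x\|^2=\|\bar x\|^2-\pi_x,\qquad \rho_x=\|\bar x\|^2-\lambda/w_x .$$

Distinct active points are *adjacent*, written $x\sim y$, if the supports of $\bar x$ and $\bar y$ meet. Put $\deg x=\sum_{y\sim x}w_y$.

**Theorem 4.** *Let $F$ be closed and let $x$ be active. Then $\kappa_x$ is an integer and $0\le\kappa_x\le\rho_x$. Suppose that $x$ is still active for a closed set $F'\supseteq F$. Then neither $\kappa_x$ nor $\rho_x$ increases in passing to $F'$. Both drop by at least $1$ if $F'$ contains the support of a point that was adjacent to $x$.*

*Proof.* The chosen sunflower contains two singletons, and merging them costs $w_x\pi_x$. Thus $\pi_x\ge\lambda/w_x$, which gives $\kappa_x\le\rho_x$.

As $F$ grows, the class of $x$ shrinks, so $\pi_x$ cannot decrease. The integer $\|\bar x\|^2$ cannot increase, and it drops when a coordinate of the support of $\bar x$ enters $F$. ∎

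**Definition 4.** A closed set $F$ is *sparse* if $w_x+\deg x\le W/8$ for every active $x$.

A closed superset of a sparse set is sparse.

**Theorem 5.** *If $F$ is closed, then $\sum_{x\text{ active}}w_x\rho_x\le2W\|\bar\mu\|^2$. If $F$ is sparse, then every active $x$, and every active $y\ne x$, satisfy*

$$\rho_x\le\frac{4\lambda}W,\qquad\langle\bar x,\bar y\rangle\le\frac{8\lambda}W .$$

*Proof.* Let $u_x$ be the restriction of $x-\mu$ to $F$, and put $\beta_x=2\langle\bar x,\bar\mu\rangle$. Theorem 2(a) with $S=\{x\}$ gives $\|u_x\|^2+\|\bar x-\bar\mu\|^2\le\lambda/w_x$. Hence

$$\|u_x\|^2+\rho_x\le\beta_x. \tag{3}$$

Since $\sum_{x\text{ active}}w_x\bar x=W\bar\mu$, the first claim follows by summation.

Active points lie outside $Z$. Theorem 2(b) and (3) therefore give

$$2\langle\bar x,\bar y\rangle\le\|u_x-u_y\|^2+\rho_x+\rho_y\le2\beta_x+2\beta_y. \tag{4}$$

Now let $F$ be sparse, and let $x$ attain the largest value $\beta$ of $\beta_x$. By (3) and (4),

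$$\frac{W\beta}2=\lambda+w_x\rho_x+\sum_{y\sim x}w_y\langle\bar x,\bar y\rangle\le\lambda+2\beta\,(w_x+\deg x)\le\lambda+\frac{W\beta}4 .$$

So $\beta\le4\lambda/W$. Substituting this into (3) and (4) finishes the proof. ∎

## 4 Sunflower Exchange

**Definition 5.** An active point $x$ is *flexible* if $\kappa_x\ge1$. A closed set $F$ is *final* if there are no flexible points.

The class of a flexible point contains many singletons that share a direction outside $F$. Using them together would lower the cost. An optimal cluster can forgo this gain only if its own points overlap heavily.

**Theorem 6.** *Let $F$ be sparse, and let $H$ be a set of $m\ge2$ flexible points of the same weight $w$. Then*

$$w(m-1)\sum_{x\in H}\kappa_x\le\frac{16\lambda}W\sum_{x\in H}\deg x .$$

*Proof.* Fix $x\in H$ and consider the chosen sunflower of its class. At most $2b$ of its members are not singletons, and at most $b^2$ have a petal that meets $\operatorname{supp}C$. So at least $b\ge m$ members remain. Let $C_x$ be $C$ with $H$ replaced by $m$ of them. If the points of $H$ become singletons, we again have $k$ clusters. Hence $Q(C)\le Q(C_x)$.

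We average this inequality over $x\in H$, using the last expression in (1). Every $C_x$ has weight $W$. The average of $\sum_{y\in C_x}w_y\|y\|^2$ equals the same sum for $C$. Writing $\sigma(S)=\sum_{y\in S}w_yy$, we obtain

$$\|\sigma(C)\|^2\ge\frac1m\sum_{x\in H}\|\sigma(C_x)\|^2 .$$

On the coordinates in $F$, the vector $\sigma(C)$ is the average of the vectors $\sigma(C_x)$. By convexity, the inequality therefore remains true when these coordinates are deleted.

Put $v=\sum_{y\in C\setminus H}w_y\bar y$. By (2) and the choice of the members, the vectors $v$, $\bar c_x$ and the $m$ petals have disjoint supports. So outside $F$ the squared norm of $\sigma(C_x)$ is $\|v\|^2+w^2(m^2\kappa_x+m\pi_x)$. Its average over $H$ is

$$\|v\|^2+w^2\sum_{x\in H}\|\bar x\|^2+w^2(m-1)\sum_{x\in H}\kappa_x .$$

By Theorem 5, the squared norm of $\sigma(C)$ outside $F$ is at most

$$\|v\|^2+w^2\sum_{x\in H}\|\bar x\|^2+2w\cdot\frac{8\lambda}W\sum_{x\in H}\deg x .$$

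Comparing the two expressions proves the claim. ∎

**Theorem 7.** *A final set can be reached from $F=\emptyset$ with at most $b^2$ cheap moves and $O(D^{1/3}\log D)$ expensive moves.*

*Proof.* We reveal only points of $C$. At the start and after each expensive move we close $F$ by cheap moves. Thus $F\subseteq\operatorname{supp}C$ throughout, which bounds the number of cheap moves.

If $\lambda\ge D^{2/3}$, reveal the nonzero points of $C\setminus Z$. By Theorem 2(c) there are at most $D^{1/3}+1$ of them, and afterwards no point is active.

It remains to show that $O(\sqrt\lambda\log D)$ expensive moves always suffice. This is clear if $|C|\le\lceil\sqrt\lambda\rceil$. Otherwise we proceed in three stages.

*Stage 1: making $F$ sparse.* Reveal a set $S$ of $\lceil\sqrt\lambda\rceil$ nonzero points of $C$. Then $\mu_S$ vanishes outside $F$, so Theorem 2(a) gives $\|\bar\mu\|^2\le\lambda/w(S)\le\sqrt\lambda$. By Theorem 5,

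$$\Psi=\sum_{x\text{ active}}w_x(\rho_x+1)\le W(2\sqrt\lambda+1).$$

As long as some active $x$ has $w_x+\deg x>W/8$, reveal it. By Theorem 4, each such move lowers the nonnegative quantity $\Psi$ by more than $W/8$. So $F$ is sparse after at most $16\sqrt\lambda+8$ such moves.

If no point is now flexible, we are done. Otherwise some $x$ has $1\le\kappa_x\le4\lambda/W$, and therefore

$$W\le4\lambda. \tag{5}$$

*Stage 2: thinning the flexible points.* Let $H_w$ be the set of flexible points of weight $w$. Call $w$ *crowded* if $w(|H_w|-1)>\sqrt\lambda$. Let $H^*$ be the union of the sets $H_w$ over crowded $w$, and put $\Phi=\sum_{x\in H^*}\kappa_x$. By Theorem 5, $\Phi\le4\lambda$. By Theorem 4, $H^*$ can only shrink as $F$ grows.

Suppose that $H^*\neq\emptyset$. Summing Theorem 6 over the crowded weights gives

$$\frac{\Phi}{16\sqrt\lambda}\le\sum_{x\in H^*}\frac{\deg x}W=\sum_{y\text{ active}}\frac{w_y}W\,\big|\{x\in H^*:x\sim y\}\big| .$$

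So some active $y$ is adjacent to at least $\Phi/(16\sqrt\lambda)$ points of $H^*$. By Theorem 4, revealing $y$ multiplies $\Phi$ by at most $1-1/(16\sqrt\lambda)$. Since $\Phi$ is an integer, no weight is crowded after at most $16\sqrt\lambda\ln(4\lambda)+1$ such moves.

*Stage 3: revealing the rest.* By (5), the points of $C$ have at most $\sqrt{8\lambda}$ different weights, each at most $4\lambda$. Every weight now satisfies $|H_w|\le1+\sqrt\lambda/w$. So at most $\sqrt{8\lambda}+\sqrt\lambda\,(1+\ln(4\lambda))$ flexible points remain. Reveal them all. By Theorem 4 no new flexible point appears. ∎

Once $F$ is final, the remaining search takes place in a graph of bounded degree.

**Definition 6.** A class is *spread* if every coordinate outside $F$ lies in the support of at most $\Delta$ of its members. The graph $G_F$ has the points of the spread classes as vertices. Two of them are joined if their supports meet outside $F$.

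The maximum degree of $G_F$ is at most $b\Delta$ times the number of classes, which is $2^{\mathrm{poly}(D)}$. Hence its connected sets of at most $b$ vertices number $2^{\mathrm{poly}(D)}n$ and can be listed in time $2^{\mathrm{poly}(D)}|I|^{O(1)}$.

Let $\chi:X\to[2t]$ color the points and $\psi:[d]\to[b^2]$ color the coordinates. Suppose that $\psi$ is injective on $\operatorname{supp}S\setminus F$. The *signature* of $S$ then records, for each $x\in S$, its color, its weight, its restriction to $F$, and the vector $\bar x$ with its nonzero coordinates renamed by $\psi$. There are $2^{\mathrm{poly}(D)}$ signatures of sets of at most $b$ points.

> **Algorithm 1. Exact $k$-means with cost bound $D$**
>
> **Data:** $X$, the weights, $k$ and $D$, with $1\le t=n-k\le2D$.
>
> **Result:** an optimal clustering, if its cost is at most $D$.
>
> For each $\chi:X\to[2t]$ in a perfect hash family:
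>
> 1. Try every point of $X$ as the origin. As $\lambda$, try $D$ and every value $Q(\{x,y\})$. Compute $Y$ and $Z$, and skip the choice if $|Z|>4t$.
> 2. List all sets $F$ of at most $b^2$ coordinates that are reachable with the numbers of moves in Theorem 7.
> 3. For each $F$ and each $\psi:[d]\to[b^2]$ in a perfect hash family, keep one connected set of $G_F$ with at most $b$ vertices for every signature that occurs. Every union of the origin with at most $b$ kept sets is a *candidate*.
> 4. For each $T\subseteq[2t]$, store the cheapest candidate, over all choices in steps 1–3, that $\chi$ maps bijectively onto $T$.
> 5. Try all families of disjoint sets $T_i$ that have stored candidates and satisfy $\sum_i(|T_i|-1)=t$. Take these candidates as clusters and leave every other point alone.
>
> Return the cheapest clustering found.

**Theorem 8.** *If the optimal cost is at most $D$, Algorithm 1 returns an optimal clustering. It runs in time $2^{\mathrm{poly}(D)}\,n^{O(D^{1/3}\log D)}\,|I|^{O(1)}$.*

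*Proof.* Step 2 produces $2^{\mathrm{poly}(D)}n^{O(D^{1/3}\log D)}$ sets. All other steps contribute a factor $2^{\mathrm{poly}(D)}|I|^{O(1)}$. Every partition formed in step 5 has exactly $k$ clusters.

Take $\chi$ injective on the points that are not singletons of $\Gamma$. It suffices to show that, for every $C\in\Gamma$ with $|C|\ge2$, some candidate has the same size, colors and cost as $C$. Take the correct origin and the correct $\lambda$, a final set $F$ from Theorem 7, and a map $\psi$ that is injective on $\operatorname{supp}C$.

We claim that every $x\in C\setminus\{0\}$ lies in a spread class. If $\bar x=0$, its class is $\{x\}$. Otherwise $\kappa_x=0$. If more than $\Delta$ members of its class used a coordinate $j\notin F$, they would contain a sunflower with $j$ in the support of its core. Its petals would have squared norm below $\|\bar x\|^2=\pi_x$, contradicting the minimality of $\pi_x$.

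Now split $C\setminus\{0\}$ into the components of the subgraph it induces in $G_F$. Replace each component by the kept set with the same signature. Different components use disjoint sets of coordinate colors outside $F$, so their replacements have disjoint supports outside $F$. The resulting candidate has the same point colors, weights and pairwise distances as $C$. By (1) it has the same cost. ∎

## 5 Dense Selections

To match Theorem 8 we need instances in which choosing $t$ points costs almost $t$ in the exponent. Sparse constraint systems have this property, but they require one choice from each of many groups. A dense selection may instead take many points from a few groups. We remove this incentive by encoding the constraints, so that different choices from one group overlap very little.

The notation of Sections 3 and 4 is not used below. Fix integers $r\ge2$ and $q\ge2$. A *line* of a grid $[q]^r$ is a set obtained by fixing all coordinates but one.

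**Theorem 9.** *From a 3-CNF formula with $M$ clauses one can construct, in time polynomial in $M$ and $q^r$, the following system. Each node of $[q]^r$ is to receive a string of $s=O(r(M/q^r+q^{2r}))$ bits. Each line imposes a polynomial-time checkable condition on the strings of its nodes. All conditions can be met if and only if the formula is satisfiable.*

*Proof.* Put $m=q^r$. Place at most $\lceil M/m\rceil$ clauses at each node, with one bit for each occurrence of a variable. A clause is checked by a line through its node. Link consecutive occurrences of each variable by a demand that their bits be equal. Each node is the source of at most $3\lceil M/m\rceil$ demands, and the target of at most as many.

The *route* from $u$ to $z$ changes the coordinates of $u$ into those of $z$ one at a time, in order. For each pair $(u,v)$, distribute the demands from $u$ to $v$ as evenly as possible over all $m$ intermediate nodes $z$. Send each demand along the route from $u$ to $z$ and then along the route from $z$ to $v$.

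Each route is used at most $3\lceil M/m\rceil/m+m$ times as a first leg, and at most as often as a second leg. For each $i\in\{0,\dots,r\}$, a given node is reached after $i$ steps by exactly $m$ routes. So at most $2(r+1)(3\lceil M/m\rceil+m^2)$ demands visit it.

Give each demand one bit at every node it visits. Require equality of these bits at consecutive nodes, which share a line, and equality with the occurrence bits at the two ends. ∎

Below, $\mathsf H$ denotes Shannon entropy.

**Theorem 10.** *Let $\tau_1,\dots,\tau_g$ be linear maps on a finite vector space $U_0$. Suppose that $\alpha_1,\dots,\alpha_g\ge0$ satisfy $\dim U\le\sum_i\alpha_i\dim\tau_iU$ for every subspace $U$. Then $\mathsf H(\xi)\le\sum_i\alpha_i\mathsf H(\tau_i\xi)$ for every random element $\xi$ of $U_0$.*

*Proof.* We use induction on $\dim U_0$, the zero space being trivial. The admissible vectors $\alpha$ form a polyhedron in the nonnegative orthant. The right-hand side is linear and nonnegative on it, so we may assume that $\alpha$ is a vertex.

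Suppose first that no subspace other than $0$ and $U_0$ gives equality in the hypothesis. Then only one $\alpha_i$ is nonzero. The hypothesis forces $\tau_i$ to be injective and $\alpha_i\ge1$, and the claim follows.

Otherwise let a proper nonzero subspace $U$ give equality. The hypothesis holds for the maps restricted to $U$. By subtracting the equality, it also holds for the induced maps $U_0/U\to\tau_iU_0/\tau_iU$. By induction,

$$\mathsf H(\xi)=\mathsf H(\xi+U)+\mathsf H(\xi\mid\xi+U)\le\sum_i\alpha_i\big[\mathsf H(\tau_i\xi+\tau_iU)+\mathsf H(\tau_i\xi\mid\xi+U)\big].$$

The coset $\xi+U$ determines $\tau_i\xi+\tau_iU$, so each bracket is at most $\mathsf H(\tau_i\xi)$. ∎

We now enlarge the grid to $[g]^r$. Let $g$ be the least integer such that

$$g\ge50r\quad\text{and}\quad g\ge64\,rq\ln t,\qquad\text{where } t=g^r+rg^{r-1}. \tag{6}$$

Thus $t$ is the number of nodes plus the number of lines of $[g]^r$. It will be the number of merges in Section 6. For fixed $r$ we have $g=O(q\log q)$.

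Put $a=2t$, and let $\mathbb F$ be a prime field with $qa<|\mathbb F|\le2qa$. A *label* is an array over $\mathbb F$ indexed by $\{0,\dots,a-1\}^r\times[N]$. Here $N$ is the least positive integer for which the set $\Sigma$ of labels has at least $2^s$ elements. So

$$\log_2|\Sigma|\le s+a^r\log_2|\mathbb F|. \tag{7}$$

Fix an efficiently computable surjection $\Sigma\to\{0,1\}^s$, through which labels are read as strings.

**Definition 7.** Consider a line of $[g]^r$ in direction $j$. Split every label into blocks of length $a$ by letting only the $j$-th index vary. A sequence of $g$ labels along the line is a *codeword* if, for each block position, there is a polynomial of degree less than $qa$ whose first $a$ Taylor coefficients at $1,\dots,g$ are the $g$ blocks in that position.

By Hermite interpolation, the first $q$ labels of a codeword can be chosen freely and determine the rest. So each line has $|\Sigma|^q$ codewords.

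**Theorem 11.**

(a) *Every labeling of $[q]^r$ extends to a labeling of $[g]^r$ in which every line carries a codeword.*

(b) *Suppose that $L$ distinct codewords of a line, $1\le L\le t$, use $n_i$ different labels at its $i$-th node. Then*

$$\Big(\prod_{i=1}^gn_i\Big)^{1/g}\ge L^{1-2q/g}\ge\Big(1-\frac1{32r}\Big)L .$$

*Proof.* (a) Apply Hermite interpolation in each variable in turn. This gives $N$ polynomials in $r$ variables, of degree less than $qa$ in each variable, whose Taylor coefficients at the nodes of $[q]^r$ are the given labels. Label every node of $[g]^r$ by the corresponding Taylor coefficients at that node. Along a line, a fixed Taylor coefficient in the other $r-1$ variables is a univariate polynomial of degree less than $qa$, as required.

(b) First let $U$ be a space of univariate polynomials of degree less than $qa$, with dimension $e$, where $1\le e\le t$. Let $e_i$ be the dimension of the subspace of its members that vanish to order at least $a$ at $i$.

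The Wronskian of a basis of $U$ has degree at most $eqa$, and a change of basis multiplies it by a nonzero constant. It is nonzero. Indeed, for a monic basis with distinct degrees, its leading coefficient is the Vandermonde determinant of these degrees, which are distinct in $\mathbb F$. Choosing a basis with $e_i$ members that vanish to order at least $a$ at $i$ shows that the Wronskian vanishes there to order at least $e_i(a-e+1)\ge e_ia/2$. Hence

$$\sum_ie_i\le2q\dim U .$$

A codeword is a tuple of such polynomials. Let $\tau_i$ map a codeword to its $i$-th label, and now let $U$ be a space of codewords of dimension at most $t$. Let $U^{(j)}$ be the space of $j$-th polynomials of those members of $U$ whose first $j-1$ polynomials vanish. Then $\dim U=\sum_j\dim U^{(j)}$, and likewise for $U\cap\ker\tau_i$. Every member of $(U\cap\ker\tau_i)^{(j)}$ lies in $U^{(j)}$ and vanishes to order at least $a$ at $i$. Summing the previous bound over $j$ gives $\sum_i\dim(U\cap\ker\tau_i)\le2q\dim U$, that is,

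$$\sum_i\dim\tau_iU\ge(g-2q)\dim U .$$

Apply Theorem 10 to the span of the $L$ codewords, with $\alpha_i=1/(g-2q)$ and $\xi$ uniform on them. This gives the first inequality. The second follows from $L\le t$ and (6). ∎

We define a hypergraph. Its vertices are the pairs of a node of $[g]^r$ and a label. A codeword of a line is viewed as a set of $g$ vertices. If the line does not meet $[q]^r$, all of its codewords are edges. If it does, the edges are those codewords whose first $q$ labels meet the condition from Theorem 9.

**Definition 8.** A *selection* is a set $V$ of vertices together with a set $E$ of edges, such that $|V|+|E|=t$. Put $K=64r$ and

$$\Pi=\sum_{e\in E}\big(2g\,|e\cap V|-g(2g-1)\big)-r|V|,\qquad \Theta=\sum_{e\ne e'}|e\cap e'|,$$

where the second sum is over ordered pairs from $E$. The *score* of the selection is $K(2t-1)\Pi+\Theta$.

A selection is not required to use every node or every line. The next theorem shows that a high score forces it to do so.

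**Theorem 12.** *Some selection has score at least $r(r-1)g^r$ if and only if the formula is satisfiable.*

*Proof.* If the formula is satisfiable, Theorems 9 and 11(a) give a labeling of $[g]^r$ with an edge on every line. Select its $g^r$ vertices and its $rg^{r-1}$ edges. Then $\Pi=0$ and $\Theta=r(r-1)g^r$.

Now take any selection. Call a selected edge *full* if it is contained in $V$. Let $L_\ell$ be the number of full edges on the line $\ell$. Call a selected edge *good* if it is full and is the only full edge on its line. The number of selected edges that are not good is $R=R_1+R_2$, where $R_1$ counts the edges that are not full and

$$R_2=\sum_{\ell:\,L_\ell\ge2}L_\ell .$$

Let $\nu(z)$ be the number of selected vertices at the node $z$, and let $\nu_\ell$ be the mean of $\nu$ on $\ell$. Then $\sum_\ell\nu_\ell=r|V|/g$. A full edge contributes $g$ to $\Pi$, and any other selected edge contributes at most $-g$. Therefore

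$$\Pi\le-g\Big(R_1+\sum_\ell(\nu_\ell-L_\ell)\Big). \tag{8}$$

Put $\varphi=\sqrt\nu$. Let $\varphi_\ell$ and $v_\ell$ be its mean and variance on $\ell$, so that $\nu_\ell=\varphi_\ell^2+v_\ell$. If $L_\ell\le1$, then clearly $\varphi_\ell^2\ge L_\ell$. If $L_\ell\ge2$, the inequality of arithmetic and geometric means and Theorem 11(b) give $\varphi_\ell^2\ge(1-\frac1{32r})L_\ell$. Hence

$$\sum_\ell(\nu_\ell-L_\ell)\ge\sum_\ell v_\ell-\frac{R_2}{32r}. \tag{9}$$

Let $\varphi_0$ be the mean of $\varphi$ on the whole grid. By (6), $\varphi_0^2\le|V|/g^r\le1.02$. So every line with $L_\ell\ge2$ satisfies

$$\varphi_\ell-\varphi_0\ge\big(\sqrt{63/64}-\sqrt{0.51}\big)\sqrt{L_\ell}\ge\tfrac14\sqrt{L_\ell}.$$

The Efron–Stein inequality, followed by Jensen's inequality in each of the $r$ directions, gives

$$\sum_\ell v_\ell\ge g^{r-1}\operatorname{Var}\varphi\ge\frac1r\sum_\ell(\varphi_\ell-\varphi_0)^2\ge\frac{R_2}{16r}.$$

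Together with (8) and (9), this yields $\Pi\le-gR/(32r)$.

There are at most $rg^{r-1}$ good edges, and every vertex lies in at most $r$ of them. So pairs of good edges contribute at most $r(r-1)g^r$ to $\Theta$. The other pairs contribute at most $2gtR$. The score is therefore at most

$$-2g(2t-1)R+r(r-1)g^r+2gtR=r(r-1)g^r-2g(t-1)R .$$

Suppose that the score is at least $r(r-1)g^r$. Then $R=0$, so $\Theta\le r(r-1)g^r$, and hence $\Pi=0$. Every line now has $L_\ell\le1$, so $\nu_\ell-L_\ell\ge v_\ell\ge0$. By (8), all these quantities vanish. Thus $\nu$ is constant on the grid and equal to every $L_\ell$. The selection is nonempty and all its edges are full, so this constant is $1$.

We have found a labeling with an edge on every line. By Theorem 9 the formula is satisfiable. ∎

## 6 From Selections to Euclidean Space

We now represent vertices and edges by nearly orthogonal points of nearly equal norm. Then every merge costs about the same baseline amount. A repeated point at the origin makes merges into its cluster slightly cheaper, and the residual cost of that cluster is given by the score.

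Put

$$B=Kg(2t-1),\qquad\Lambda=B^2 .$$

Give every vertex the *price* $Kr$ and every edge the price $Kg(2g-1)$. All prices are at most $B$. Take one coordinate for each vertex $u$, with unit vector $\mathbf e_u$. The dataset consists of:

* the origin, with weight $t$;
* a point $B\mathbf e_u$ of weight $1$ for every vertex $u$;
* a point $\sum_{u\in e}\mathbf e_u$ of weight $1$ for every edge $e$.

Extend each nonzero point $x$ by new coordinates, equal to $1$ in $x$ and to $0$ in all other points, until $\|x\|^2$ equals $\Lambda$ plus its price. Inner products of distinct points lie in $[0,B]$. There are at least $2g^r\ge t$ nonzero points. Finally put

$$k=n-t,\qquad D=\Lambda\Big(t-\frac12\Big)-\frac{r(r-1)g^r}{2t}.$$

**Theorem 13.** *The dataset has a $k$-clustering of cost at most $D$ if and only if the formula is satisfiable.*

*Proof.* Let $S$ be a set of $j\le t$ nonzero points. Let $p(S)$ be its total price, and let $G(S)$ be the sum of $\langle x,y\rangle$ over ordered pairs of distinct points of $S$. By (1),

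$$Q(S\cup\{0\})=\Lambda\Big(j-\frac j{t+j}\Big)+\Big(1-\frac1{t+j}\Big)p(S)-\frac{G(S)}{t+j}. \tag{10}$$

Suppose that $j<t$, and add any further nonzero point to $S$. The first term of (10) grows by

$$\Lambda-\frac{\Lambda t}{(t+j)(t+j+1)}\le\Lambda-\frac\Lambda{4t}.$$

The second grows by at most $2B$, because $p(S)\le jB$. The third, taken with its sign, grows by at most $B$, because $G(S)\le j^2B$ and $G$ does not decrease. Since $B>16t$, we have $\Lambda/(4t)>4B$. So the total increase is less than $\Lambda-B$.

On the other hand, any two nonzero points have $Q(\{x,y\})\ge\Lambda-B$. Consider a $k$-clustering in which the cluster of the origin makes $j<t$ merges. By Theorem 1, its other clusters cost at least $(t-j)(\Lambda-B)$ in total. Dissolving them and adding $t-j$ points to the cluster of the origin strictly lowers the cost.

Hence an optimal clustering consists of singletons and one cluster $S\cup\{0\}$ with $|S|=t$. Such sets $S$ are exactly the selections $(V,E)$. For them,

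$$G(S)=2B\sum_{e\in E}|e\cap V|+\Theta,\qquad p(S)=Kr|V|+Kg(2g-1)|E| .$$

So $G(S)-(2t-1)p(S)$ is the score, and (10) becomes

$$Q(S\cup\{0\})=\Lambda\Big(t-\frac12\Big)-\frac{\text{score}}{2t}.$$

Theorem 12 finishes the proof. ∎

**Theorem 14.** *Let $0<\varepsilon<1/3$. Suppose that $k$-means with cost bound $D$ can be decided in time $f(D)\,|I|^{O(D^{1/3-\varepsilon})}$.*

(a) *If $f(D)=2^{\mathrm{poly}(D)}$, then 3-SAT with $M$ clauses can be solved in time $2^{O(M^{1-\delta})}$ for some $\delta>0$.*

(b) *If $f$ is arbitrary, then for every $\gamma>0$ it can be solved in time $O(2^{\gamma M})$.*

*Proof.* Fix $r=\lceil1/\varepsilon\rceil$. The constants below may depend on $r$, but not on $q$ or $M$. For all sufficiently large $q$,

$$D\le t\Lambda=O(t^3g^2)=O(g^{3r+2}),\qquad\text{so}\quad D\le q^{3r+3}.$$

It follows that

$$D^{1/3-\varepsilon}\le q^{\,r+1-3\varepsilon(r+1)}\le q^{\,r-2}.$$

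The dataset has at most $1+t|\Sigma|^q$ distinct points, and each adds at most $2\Lambda$ coordinates of its own. By (7) and Theorem 9,

$$\log|I|=O(M/q^{\,r-1})+q^{O(1)},$$

and the logarithm of the construction time obeys the same bound. By Theorem 13, satisfiability can therefore be decided in time

$$f(D)\cdot2^{\,O(M/q)+q^{O(1)}} .$$

For (a), take $q=\lceil M^\delta\rceil$, with $\delta\le1/2$ so small that $\log f(D)$ and the term $q^{O(1)}$ are both $O(\sqrt M)$. For (b), take $q$ to be a large constant. Then $D$ does not depend on $M$. ∎

## 7 Conclusions

We have shown that exact $k$-means on integer data with cost bound $D$ needs an exponent of only $O(D^{1/3}\log D)$. Among algorithms with a factor $2^{\mathrm{poly}(D)}$, the constant $1/3$ cannot be lowered unless 3-SAT can be solved in time $2^{O(M^{1-\delta})}$.

The cube root has the same origin in both bounds. At separation level $\lambda$, a cluster has at most $D/\lambda+1$ points outside the exceptional set, and about $\sqrt\lambda$ guesses reduce the search to a graph of bounded degree. The hard instances make $t$ merges at a level close to $t^2$, where these two quantities nearly coincide.

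The lower bound is conditional, and a factor $D^{o(1)}$ in the exponent remains undetermined. We have not optimized the factor $2^{\mathrm{poly}(D)}$, so the algorithm is not meant for practical use. Theorems 5 and 6 rely on the quadratic form of the cost, and the corresponding exponent for Euclidean $k$-median is open.
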